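# How small can the constants be in exponential bounds over Vapnik–Červonenkis classes?

Claude

*Autonomous unpublished manuscript*

SUMMARY. — Over a countable class of sets with V. Č. dimension $D$, the supremum of a brownian bridge is at most of order $\sqrt D$. We give three examples which bound the constant from below, and an upper bound against which to measure them.

The upper bound is an integral of the V. Č. entropy. For every concave entropy profile with finite integral, it is asymptotically attained when the profile is dilated, both for the mean and for the logarithm of the tail. For classes whose growth function obeys the exponential form of Sauer's bound, the best constant as $D\to\infty$ lies between $\sqrt2$ and $1.4972$. For classes of dimension $D$ it lies between $1.0906$ and $1.4972$. The lower value comes from half-spaces through the origin under the gaussian law, whose limit we compute in closed form.

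These lower bounds constrain every inequality for the empirical process $\nu_n$ that is uniform in $n$. Conversely, $\Pr(\|\nu_n\|>3\sqrt D+t)\le 2e^{-2t^2}$ for every $n$, and $3$ can be replaced by $1.4972$ when $n/D$ is large.

*Key-words and phrases:* Empirical processes, exponential bounds, growth function, mutual information, spherical spin glasses.

TABLE OF CONTENTS

1. Introduction
2. Entropy profiles
3. An exponential bound for the brownian bridge
4. Lower bounds
5. Consequences for the empirical process

Appendix

## 1. INTRODUCTION

1.1. GENERALITIES. — Consider independent observations $x_1,x_2,\dots$ with law $P$ on a measurable space $X$. Their empirical measure is $P_n$, and $\nu_n=\sqrt n(P_n-P)$. We write $W_P$ for the isonormal process on $L^2(P)$ and $G_P(C)=W_P(1_C-P(C))$ for the brownian bridge. All classes $\mathcal C$ of measurable sets are nonempty and countable. We set
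$$S(\mathcal C,P)=\sup_{C\in\mathcal C}G_P(C),\qquad \|\nu_n\|_{\mathcal C}=\sup_{C\in\mathcal C}|\nu_n(C)| .$$
The letter $K$ denotes universal constants.

The appendix of Massart's paper [17] contains an upper and a lower exponential bound, both explicit in the dimension. He uses the lower one to test the degree in $t$ of his polynomial factor. The same pair of bounds raises a second question: what can be gained when the dimension $D$ grows and $t$ is of order $\sqrt D$? We therefore look for the smallest $\kappa$ and $B$ such that, for all $D$,
$$E\,S(\mathcal C,P)\le\kappa\sqrt D,\tag{1.1.1}$$
$$\Pr(S(\mathcal C,P)>t)\le (Bt^2/D)^D e^{-2t^2}\qquad(t^2\ge D).\tag{1.1.2}$$
A tail bound for $\nu_n$ which holds for all $n$ passes to $G_P$. Thus $\kappa\sqrt D$ is the level below which no such bound can be informative.

1.2. THE KNOWN UPPER BOUNDS.

1.2.1. After the work of Vapnik and Červonenkis [27], bounds of the form $e^{-2t^2}$ times a polynomial were obtained by Alexander [1] and Massart [17]. The explicit version [17, Theorem A.2] falls below $1$ only when $t^2$ is at least of order $D\log D$.

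1.2.2. Talagrand [26], using Haussler's packing estimate [13], found the optimal degree $2D-1$. His theorem shows that $\kappa$ and $B$ are finite, without giving values.

1.2.3. Numerical constants derived by chaining are large. An example is $E\|\nu_n\|_{\mathcal C}\le10\sqrt{5D}$, which Brunel [5] takes from Baraud [3]. For the single case of quadrants under the uniform law, discrepancy theory gives a constant near $2.5$ [12].

1.3. THE KNOWN LOWER BOUNDS.

1.3.1. For quadrants of $[0,1]^D$, the bound of Goodman, Cabaña and Massart [17, Theorem A.1] is
$$\Pr(S>t)\ge e^{-2t^2}\sum_{i<D}(2t^2)^i/i! .$$
It forces $\kappa\ge1/\sqrt2$ and $B\ge2e$.

1.3.2. A shattered set gives only $\kappa\ge1/\sqrt{2\pi}$. The largest value we can extract from the literature is $1$. It comes from unions of $D/2$ intervals and the asymptotics of the truncated variation of brownian motion [16].

1.4. THE PRESENT RESULTS. — The answer may depend on how much of the V. Č. property is used. Section 2 defines three conditions of increasing strength. For the constant in (1.1.1) we obtain the following values. The upper bound holds for every $D$, and the lower bounds hold as $D\to\infty$.

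| Condition | Lower bound | Upper bound |
|---|---|---|
| exponential Sauer bound on the entropy under $P$ | $1.4971\ldots$ | $1.4971\ldots$ |
| exponential Sauer bound on the growth function | $\sqrt2=1.4142\ldots$ | $1.4971\ldots$ |
| dimension at most $D$ | $1.0906\ldots$ | $1.4971\ldots$ |

The first line is a special case of an exact result for arbitrary entropy profiles, which also covers the tail. Under the second condition we get $2e^3\le B\le 2e^3/\log2$. We do not close the gaps in the last two lines.

## 2. ENTROPY PROFILES

Let $\Delta_{\mathcal C}(x_1,\dots,x_n)$ be the number of traces of $\mathcal C$ on $\{x_1,\dots,x_n\}$. Its maximum over all choices of the points is the growth function $m_{\mathcal C}(n)$. Throughout, $\ell=8\log2$.

2.1. DEFINITIONS. — A *profile* is a concave nondecreasing function $h$ on $[0,\infty)$ such that $0\le h(u)\le u\log2$ and
$$J(h)=\int_0^\infty h(r^2/\ell)\,\frac{dr}{r^2}=\frac1{\sqrt{32\log2}}\int_0^\infty\frac{h(u)}{u^{3/2}}\,du<\infty .$$
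We associate with it
$$\Lambda_h(\lambda)=\frac{\lambda^2}8+\lambda\int_\lambda^\infty h(r^2/\ell)\,\frac{dr}{r^2},\qquad R_h(t)=\sup_{\lambda\ge0}\{\lambda t-\Lambda_h(\lambda)\}.$$
For $D>0$, we say that $(\mathcal C,P)$ satisfies $\mathrm E(h,D)$ if
$$E\log\Delta_{\mathcal C}(x_1,\dots,x_n)\le D\,h(n/D)\quad\text{for all }n .$$

2.2. THE PROFILE OF SAUER'S LEMMA. — Put
$$s(u)=\min_{0<p\le1}\{\log(1/p)+u\log(1+p)\}.$$
Then $s(u)=u\log2$ for $u\le2$, and $s(u)=u\log u-(u-1)\log(u-1)$ for $u\ge2$. For an integer $D\ge1$ we consider two further conditions:

- $\mathrm G(D)$: $\log m_{\mathcal C}(n)\le D\,s(n/D)$ for all $n$;
- $\mathrm V(D)$: no set of $D+1$ points is shattered by $\mathcal C$.

Sauer's lemma [23] and the inequality $\sum_{j\le D}\binom nj\le p^{-D}(1+p)^n$ show that
$$\mathrm V(D)\ \Longrightarrow\ \mathrm G(D)\ \Longrightarrow\ \mathrm E(s,D)\ \text{ for every }P .$$
Also $\mathrm G(D)$ implies $\mathrm V(2D)$, since $s(u)<u\log2$ for $u>2$.

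The derivative $s'$ is continuous, and $s''(u)=-1/(u(u-1))$ for $u>2$. Two integrations by parts give
$$\kappa_0:=J(s)=\frac1{\sqrt\ell}\int_2^\infty\frac{2\,du}{\sqrt u\,(u-1)}=\sqrt{\frac2{\log2}}\;\log(1+\sqrt2)=1.49714\ldots$$

2.3. REMARK. — If profiles $g_m$ converge pointwise to a profile $h$, then
$$\liminf J(g_m)\ge J(h),\qquad \limsup R_{g_m}(t)\le R_h(t)\quad(t>0).$$
Indeed, $\varepsilon_m=\int_0^\infty(h-g_m)_+(r^2/\ell)\,r^{-2}dr$ tends to $0$ by dominated convergence. We have $J(g_m)\ge J(h)-\varepsilon_m$ and $\Lambda_{g_m}(\lambda)\ge\Lambda_h(\lambda)-\lambda\varepsilon_m$. Only $\lambda\le8t$ matters in the definition of $R_{g_m}(t)$, so $R_{g_m}(t)\le R_h(t)+8t\varepsilon_m$.

## 3. AN EXPONENTIAL BOUND FOR THE BROWNIAN BRIDGE

*Description of the method.* — We bound a gaussian supremum by the information that noisy observations carry about a random index. We then replace the gaussian noise by erasures, for which the information is controlled by a number of traces. Mutual information is denoted by $I$. Both lemmas are proved in the appendix.

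3.1. LEMMA. — *Let $T\subset\mathbb R^N$ be a finite set of vectors of norm $\rho$, and let $Z$ be a standard gaussian vector. For each $\lambda>0$ there is a $T$-valued variable $\Theta$, independent of $Z$, such that*
$$\log E\exp\Big(\lambda\max_{y\in T}\langle y,Z\rangle\Big)\le\frac{\lambda^2\rho^2}2+\lambda\int_\lambda^\infty I(\Theta;r\Theta+Z)\,\frac{dr}{r^2}.$$

For a finite class $\mathcal C$, let $A_1,\dots,A_N$ be the atoms of positive mass of the algebra it generates, and let $p_i=P(A_i)$. Define
$$T_{\mathcal C}=\Big\{\big(\sqrt{p_i}\,(1_{A_i\subset C}-\tfrac12)\big)_{i\le N}:\ C\in\mathcal C\Big\}.$$

3.2. LEMMA. — *If $\mathcal C$ is finite and $(\mathcal C,P)$ satisfies $\mathrm E(h,1)$, then every $T_{\mathcal C}$-valued $\Theta$ independent of $Z$ satisfies $I(\Theta;r\Theta+Z)\le h(r^2/\ell)$ for all $r>0$.*

*Statements of the results.*

3.3. THEOREM. — *Under $\mathrm E(h,D)$ we have, for all $t>0$,*
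$$E\,S(\mathcal C,P)\le E\sup_{C\in\mathcal C}W_P(1_C)\le J(h)\sqrt D,$$
$$\Pr\big(S(\mathcal C,P)>t\sqrt D\big)\le e^{-DR_h(t)} .$$

3.4. COROLLARY. — *Under $\mathrm E(s,D)$, hence under $\mathrm G(D)$ or $\mathrm V(D)$, inequality (1.1.1) holds with $\kappa=\kappa_0$ and (1.1.2) holds with $B=2e^3/\log2$.*

*Comments.* — Information quantities have already been used to bound gaussian suprema, or to describe them up to universal factors: see Asadi, Abbe and Verdú [2], Mourtada [20], Liu [28] and Zadik [29]. Here the exact constant is essential.

Lemma 3.1 is an integrated form of the dimensional evolution variational inequality for the heat flow [10]. Its proof uses the transport argument of [21, 8]. The comparison with an erasure channel in Lemma 3.2 is a standard device of information theory (see [22]). Bounding information by V. Č. entropy goes back to Haussler, Kearns and Schapire [14].

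*Proof of 3.3.* — Dilating the profile reduces the problem to $D=1$. By monotone convergence we may take $\mathcal C$ finite.

The process $W_P(1_C-\frac12)$ has the law of $\langle y,Z\rangle$, $y\in T_{\mathcal C}$, and every such $y$ has norm $\frac12$. The two lemmas give
$$\log E\exp\Big(\lambda\max_C W_P(1_C-\tfrac12)\Big)\le\Lambda_h(\lambda).$$
Apply Jensen's inequality, divide by $\lambda$ and let $\lambda\to0$. Since $EW_P(1)=0$, we obtain $E\max_C W_P(1_C)\le J(h)$.

Next, $W_P(1_C-\frac12)=G_P(C)+(P(C)-\frac12)W_P(1)$, where $W_P(1)$ is independent of $G_P$. By conditional Jensen's inequality, passing to $G_P$ decreases both the mean and the Laplace transform of the maximum. Markov's inequality completes the proof. ∎

*Proof of 3.4.* — The first assertion is the definition of $\kappa_0$. Taking $p=1/u$ gives $s(u)\le\log(eu)$ for $u\ge1$. Hence, for $\lambda^2\ge\ell$,
$$\Lambda_s(\lambda)\le\lambda^2/8+\log(e^3\lambda^2/\ell).$$
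Choose $\lambda=4t/\sqrt D$. ∎

## 4. LOWER BOUNDS

*Statements of the results.* — The first theorem shows that neither bound of 3.3 can be improved, whatever the profile.

4.1. THEOREM. — *For every profile $h$ and every $t>0$,*
$$\lim_{D\to\infty}\ \sup\ \frac{E\,S(\mathcal C,P)}{\sqrt D}=J(h),$$
$$\lim_{D\to\infty}\ \sup\ \frac1D\log\Pr\big(S(\mathcal C,P)>t\sqrt D\big)=-R_h(t),$$
*where the suprema are over all pairs satisfying $\mathrm E(h,D)$.*

The examples used for 4.1 have few traces on a random sample, but may have many on well-chosen points. The second theorem controls all configurations of points, as a distribution-free hypothesis requires.

4.2. THEOREM. — *Take the suprema over the finite classes that satisfy*
$$m_{\mathcal C}(n)\le\binom nD\quad\text{for all }n\ge2D,\tag{4.2.1}$$
*and over all laws $P$. These classes satisfy $\mathrm G(D)$, and*
$$\liminf_{D\to\infty}\ \sup\ \frac{E\,S(\mathcal C,P)}{\sqrt D}\ge\sqrt2 .$$
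*Moreover, if $y\ge1$ and $t=(\sqrt y+1/\sqrt y)/\sqrt2$, then*
$$\liminf_{D\to\infty}\ \sup\ \frac1D\log\Pr\big(S(\mathcal C,P)>t\sqrt D\big)\ge-(y-1-\log y).$$
*In particular, (1.1.2) cannot hold under $\mathrm G(D)$ for all $D$ unless $B\ge2e^3$.*

For the third theorem, let $\mathcal H_D$ consist of the half-spaces $\{x\in\mathbb R^D:\langle u,x\rangle>0\}$, with $u$ in a countable dense subset of the unit sphere. This class satisfies $\mathrm V(D)$. Let $\gamma_D$ be the standard gaussian law on $\mathbb R^D$.

4.3. THEOREM. — *We have*
$$\lim_{D\to\infty}\frac{E\,S(\mathcal H_D,\gamma_D)}{\sqrt D}=\kappa_1:=\frac1{\sqrt{2\pi}}\left(1+\frac{\pi+2\log(1+\sqrt2)}{2\sqrt2}\right)=1.0906\ldots$$

*Comments.*

— By 4.2, an argument that uses the V. Č. property only through $\mathrm G(D)$ can gain less than six percent on $\kappa_0$.

— The gaussian process behind 4.2 is Derrida's generalized random energy model [9]. The task is to realize it by sets without creating too many traces on any configuration.

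— Theorem 4.3 rests on the ground state formula for spherical spin glasses [6, 15]. Spin glass methods for linear classifiers go back to Gardner and Derrida [11]. The value we find has the form of the algorithmic threshold of Subag [25] and Sellke [24].

*Sums of independent maxima.* — The first two examples reduce to the same random variable. Take finitely many $p_j>0$ with sum $1$, and numbers $b_j\ge0$. They define the profile
$$g(u)=\sum_j\min(p_ju\log2,\ b_j).\tag{4.4.1}$$

4.4. LEMMA. — *Let $M_j=M_j(D)$ be positive integers with $D^{-1}\log M_j\to b_j$. Let the $\zeta_j$ be independent, $\zeta_j$ being the maximum of $M_j$ independent standard gaussian variables. Put $\Sigma_D=\frac12\sum_j\sqrt{p_j}\,\zeta_j$. Then, for $t>0$,*
$$\frac{E\Sigma_D}{\sqrt D}\to J(g),\qquad\liminf_{D\to\infty}\frac1D\log\Pr(\Sigma_D>t\sqrt D)\ge-R_g(t).$$

*Proof.* — For $\lambda\ge0$ set
$$y_j=\max\big(\sqrt{2b_j},\ \lambda\sqrt{p_j}/2\big),\qquad t(\lambda)=\tfrac12\sum_j\sqrt{p_j}\,y_j .$$
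Since $g(r^2/\ell)=\sum_j\min(p_jr^2/8,b_j)$, direct integration gives
$$J(g)=\sum_j\sqrt{p_jb_j/2}=t(0),\qquad\Lambda_g(\lambda)=\lambda t(\lambda)-\sum_j(y_j^2/2-b_j).$$
The first assertion follows from $E\zeta_j/\sqrt D\to\sqrt{2b_j}$.

Let $\bar\Phi$ be the standard gaussian tail. Then $\Pr(\zeta_j>y_j\sqrt D)\ge\frac12\min(1,M_j\bar\Phi(y_j\sqrt D))$. By independence,
$$\liminf\frac1D\log\Pr\big(\Sigma_D>t(\lambda)\sqrt D\big)\ge-\sum_j(y_j^2/2-b_j)\ge-R_g(t(\lambda)).$$
The continuous function $t(\lambda)$ takes every value in $[J(g),\infty)$. For $t<J(g)$ use $\lambda=0$, for which the sum vanishes. ∎

4.5. PROOF OF 4.1. — The upper bounds are given by 3.3.

Interpolate $h$ linearly between the multiples of $2^{-m}$ in $[0,m]$, and continue by a constant. These profiles are at most $h$ and converge to it. Each has the form (4.4.1): the numbers $p_j\log2$ are the drops in slope, and any remaining mass is given $b_j=0$. By 2.3 and 4.4, it suffices to realize $\Sigma_D$ as the supremum for a pair satisfying $\mathrm E(g,D)$.

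Put $M_j=\lfloor e^{Db_j}\rfloor$. Let $X$ be the disjoint union of the cubes $X_j=\{-1,1\}^{M_j}$, and let $P$ spread mass $p_j$ uniformly on $X_j$. For $a=(a_j)$ with $1\le a_j\le M_j$, define
$$C_a=\bigcup_j\{x\in X_j:\ x(a_j)=1\}.$$
Each $C_a$ has measure $\frac12$, and the coordinate functions are orthogonal. Hence $G_P(C_a)=\frac12\sum_j\sqrt{p_j}\,Z_{j,a_j}$ with independent standard gaussian variables $Z_{j,i}$. The supremum has the law of $\Sigma_D$.

If $n_j$ sample points fall in $X_j$, the number of traces is at most $\prod_j\min(2^{n_j},M_j)$. Since $En_j=np_j$, Jensen's inequality gives $\mathrm E(g,D)$. ∎

4.6. PROOF OF 4.2. — Fix $\theta,\delta\in(0,1)$. Take $c\in(0,1)$ close enough to $1$ that
$$\eta:=1-\theta+\theta\log\theta+\theta\log c>0,$$
and fix an integer $L\ge2$. As $D\to\infty$, put
$$k=\lfloor\theta D\rfloor,\qquad M=\lfloor c^{-k}\rfloor,\qquad N=k^2 .$$

*The tree.* — Consider the rooted $M$-ary tree of depth $L$. Attach independent symmetric variables $\omega_v\in\{-1,0,1\}$ to the vertices other than the root. The probability of $0$ is $c$ at depths less than $L$, and is $0$ at depth $L$. For a leaf $a$, let $f_a(\omega)$ be the first nonzero label on the path from the root to $a$.

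Let $\phi_v$ equal $\omega_v$ if all the labels strictly above $v$ vanish, and $0$ otherwise. Then $f_a$ is the sum of the $\phi_v$ along its path. Changing the sign of $\omega_v$ changes that of $\phi_v$ and affects no other $\phi_w$, so these functions are orthogonal. At depth $j$ their squared norm is
$$p_j=(1-c)c^{j-1}\quad(j<L),\qquad p_L=c^{L-1}.$$
Thus $Ef_af_b=p_1+\dots+p_j$ when the last common ancestor of $a$ and $b$ has depth $j$. In particular, $Ef_af_b\le1-p_L$ for $a\ne b$.

*Choice of the points.* — Draw $N$ independent labellings $\omega^1,\dots,\omega^N$. For $A\subset\{1,\dots,N\}$ and a vertex $w$, write $A_w=\{i\in A:\omega_w^i=0\}$. With probability tending to $1$, the following two properties hold.

*i)* For all leaves $a\ne b$,
$$\frac1N\sum_if_a(\omega^i)f_b(\omega^i)\le(1-\delta)Ef_af_b+\delta .$$

*ii)* For every vertex $v$ of depth at most $L-2$, every $A$ and every $0\le m\le|A|$, the number of children $w$ of $v$ with $|A_w|=m$ is at most
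$$2M\Pr(\mathrm{Bin}(|A|,c)=m)+2N .$$

By Hoeffding's inequality, *i)* fails with probability at most $M^{2L}\exp(-N\delta^2p_L^2/2)$. Each count $Y$ in *ii)* is binomial, so $Ee^Y\le e^{2EY}$ and $\Pr(Y>2EY+2N)\le e^{-2N}$. Hence *ii)* fails with probability at most $M^L2^N(N+1)e^{-2N}$. Both bounds tend to $0$ because $\log M=O(k)$.

Fix labellings with both properties. Let $P$ be uniform on $\{1,\dots,N\}\times\{-1,1\}$, and let $\mathcal C$ consist of the sets
$$C_a=\{(i,e):\ e\,f_a(\omega^i)=1\}.$$

*Control of the growth function.* — Let $v$ have depth $L-l$, with $l\ge1$. For a leaf $a$ below $v$, let $f_a^v$ be the first nonzero label strictly below $v$ on the path to $a$. Let $T_v(A)$ be the number of distinct vectors $(f_a^v(\omega^i))_{i\in A}$. With $\Gamma=2+2N(N+1)$, we claim that
$$T_v(A)\le\Gamma^{\,l-1}c^{-jk}(1+c^j)^{|A|}\quad\text{for all }A\text{ and all integers }j\ge0.\tag{4.6.1}$$

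The case $j=0$ is trivial. For $l=1$ and $j\ge1$, use $T_v(A)\le M$.

Now let $l\ge2$ and $j\ge1$, and argue by induction on $l$. Once a child $w$ is chosen, the values on $A\setminus A_w$ are determined. Therefore
$$T_v(A)\le\sum_wT_w(A_w)\le\sum_w\tau(|A_w|),\qquad\tau(m)=\Gamma^{\,l-2}\min_{i\ge0}c^{-ik}(1+c^i)^m .$$
As $\tau$ is nondecreasing, property *ii)* gives
$$T_v(A)\le2M\,E\,\tau(\mathrm{Bin}(|A|,c))+2N(N+1)\,\tau(|A|).$$
In the first term take $i=j-1$, and use $M\le c^{-k}$ and $E(1+q)^{\mathrm{Bin}(n,c)}=(1+cq)^n$. In the second term take $i=j$. This proves (4.6.1).

Apply (4.6.1) at the root. Let $n\ge2D$ and $p=D/(n-D)$, which is the minimizer in the definition of $s(n/D)$. Choose $j$ with $c\theta p<c^j\le\theta p$. Since $np/(1+p)=D$, concavity gives
$$n\log(1+\theta p)\le n\log(1+p)-(1-\theta)D .$$
It follows that
$$\begin{aligned}\log m_{\mathcal C}(n)&\le L\log\Gamma+\theta D\log\frac1{c\theta p}+n\log(1+p)-(1-\theta)D\\&\le D\,s(n/D)-\eta D+L\log\Gamma .\end{aligned}$$
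For $n\ge2D$, Stirling's formula gives
$$(8D)^{-1/2}e^{Ds(n/D)}\le\binom nD\le e^{Ds(n/D)}.$$
Since $\log\Gamma=O(\log D)$, condition (4.2.1) holds for large $D$, simultaneously for all $n\ge2D$. The right-hand inequality also shows that (4.2.1) implies $\mathrm G(D)$, which imposes nothing when $n\le2D$.

*Control of the supremum.* — The variables $2G_P(C_a)$ have variance $1$, and their covariances are the left-hand sides in *i)*. Let $Z_0$ and the $Z_v$ be independent standard gaussian variables, and let $v_j(a)$ be the ancestor of $a$ at depth $j$. By Slepian's lemma, $2S(\mathcal C,P)$ is stochastically at least
$$\sqrt\delta\,Z_0+\sqrt{1-\delta}\,\max_a\sum_{j=1}^L\sqrt{p_j}\,Z_{v_j(a)} .$$
Descend the tree by always choosing the child with the largest $Z_v$. The chosen values are independent maxima of $M$ standard gaussian variables. Lemma 4.4 therefore gives the asymptotic lower bounds $J(g)$ and $-R_g(t)$, where
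$$g(u)=\sum_{j=1}^L\min\big((1-\delta)p_ju\log2,\ \theta\log(1/c)\big).$$
Here the weight $\delta$ has $b=0$.

Let $L\to\infty$, then $c\to1$, and finally $\theta\to1$ and $\delta\to0$. These Riemann sums converge pointwise to the profile
$$s_1(u)=\int_0^\infty\min(e^{-x}u\log2,\ 1)\,dx .$$
By 2.3, it remains to compute $J(s_1)$ and $R_{s_1}$.

The function $s_1(r^2/\ell)$ equals $r^2/8$ for $r^2\le8$, and $\log(er^2/8)$ otherwise. So $J(s_1)=\sqrt2$, and
$$\Lambda_{s_1}(\lambda)=\begin{cases}\sqrt2\,\lambda,&\lambda^2\le8,\\ \lambda^2/8+3+\log(\lambda^2/8),&\lambda^2\ge8.\end{cases}$$
This function is convex. Its derivative at $\lambda=\sqrt{8y}$ is the number $t$ of the statement, whence $R_{s_1}(t)=y-1-\log y$.

Finally, $2t^2=y+2+1/y$. Thus (1.1.2) forces $B\ge y\,e^{3+1/y}/t^2$, which tends to $2e^3$ as $y\to\infty$. ∎

4.7. PROOF OF 4.3. — Let $\xi$ be a power series with nonnegative coefficients, $\xi(0)=0$ and $\xi(1)<\infty$. Write $Z_\xi$ for a centered gaussian process on the unit sphere of $\mathbb R^D$ with covariance $\xi(\langle u,v\rangle)$. We use the following result.

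*Ground state formula* (Chen and Sen [6]; Jagannath and Tobasco [15]). — *If $\xi$ is a polynomial of degree at least $2$, then $D^{-1/2}E\max Z_\xi$ converges to*
$$Q(\xi)=\inf_z\ \frac12\left\{\xi'(0)z(0)+\int_0^1\Big(\xi''(q)z(q)+\frac1{z(q)}\Big)dq\right\},$$
*where $z$ ranges over the positive, continuous, nonincreasing, concave functions on $[0,1]$.*

In those papers the linear term is a deterministic field of strength $\sqrt{\xi'(0)}$. The two versions have the same limit, by rotation invariance and because the norm of a standard gaussian vector is $\sqrt D+O(1)$ in mean.

*Reduction to polynomials.* — Two half-spaces with unit normals $u,v$ intersect in a set of measure $\frac14+\frac1{2\pi}\arcsin\langle u,v\rangle$. So our process is $Z_\xi$ with
$$\xi(q)=\frac{\arcsin q}{2\pi},\qquad\xi'(q)=\frac1{2\pi\sqrt{1-q^2}},\qquad\xi''(q)=\frac q{2\pi(1-q^2)^{3/2}} .$$
Let $\xi_m$ be the Taylor polynomial of order $m$. Then $Z_\xi$ has the law of the independent sum $Z_{\xi_m}+Z_{\xi-\xi_m}$.

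The squared canonical distance of the second term is at most that of $Z_\xi$, hence at most $|u-v|/2$. Its diameter is at most $d_m=2\sqrt{\xi(1)-\xi_m(1)}$, which tends to $0$. Jensen's inequality and Dudley's entropy bound yield
$$0\le E\sup Z_\xi-E\max Z_{\xi_m}\le K\sqrt D\int_0^{d_m}\sqrt{\log(1+\varepsilon^{-2})}\,d\varepsilon .$$
It is therefore enough to find $\lim_mQ(\xi_m)$. Put $q_1=1/\sqrt2$. We shall use the relations
$$\xi'(q)\ge q/\pi,\qquad\xi'(q_1)=q_1/\pi,\qquad\xi''(q_1)=1/\pi .$$

*Lower bound.* — Let $\theta<1$. For large $m$ we have $\xi_m'(q)\ge\theta q/\pi$ on $[0,q_1]$. For any admissible $z$, integration by parts and the monotonicity of $z$ then give
$$\xi_m'(0)z(0)+\int_0^{q_1}\xi_m''z\ge\frac\theta\pi\int_0^{q_1}z .$$
By the inequality between arithmetic and geometric means,
$$Q(\xi_m)\ge q_1\sqrt{\theta/\pi}+\int_{q_1}^1\sqrt{\xi_m''}.$$
Monotone convergence shows that
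$$\liminf_m Q(\xi_m)\ge\frac1{\sqrt{2\pi}}+\int_{q_1}^1\sqrt{\xi''(q)}\,dq .\tag{4.7.1}$$

*Upper bound.* — Let $z_0(q)=\xi''(\max(q,q_1))^{-1/2}$, with $z_0(1)=0$. This function equals $\sqrt\pi$ on $[0,q_1]$. On $(q_1,1)$ it decreases, and
$$\frac{z_0''(q)}{z_0(q)}=\frac{3(1-2q^2)}{4q^2(1-q^2)^2}\le0 .$$
Thus $z_0+\varepsilon$ is admissible for every $\varepsilon>0$. Let $\varepsilon\to0$ with $m$ fixed, and then use $\xi_m''\le\xi''$. We find that $Q(\xi_m)$ is at most the right-hand side of (4.7.1).

To evaluate that expression, substitute $q=\cos\varphi$ and then $w=\sqrt{\tan\varphi}$:
$$\sqrt{2\pi}\int_{q_1}^1\sqrt{\xi''}=\int_0^{\pi/4}\sqrt{\cot\varphi}\,d\varphi=\int_0^1\frac{2\,dw}{1+w^4}=\frac{\pi+2\log(1+\sqrt2)}{2\sqrt2}.\qquad∎$$

## 5. CONSEQUENCES FOR THE EMPIRICAL PROCESS

5.1. COROLLARY. — *Consider condition $\mathrm E(s,D)$ with $\kappa<\kappa_0$, or $\mathrm G(D)$ with $\kappa<\sqrt2$, or $\mathrm V(D)$ with $\kappa<\kappa_1$. In each case there are finite classes $\mathcal C_D$ and laws satisfying the condition such that*
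$$\lim_{D\to\infty}\liminf_{n\to\infty}\Pr\big(\|\nu_n\|_{\mathcal C_D}>\kappa\sqrt D\big)=1 .$$

*Proof.* — Section 4 provides $\kappa'>\kappa$ and, for large $D$, finite classes with $ES\ge\kappa'\sqrt D$. The gaussian Poincaré inequality gives $\operatorname{Var}S\le\frac14$. Apply Chebyshev's inequality and the finite-dimensional central limit theorem. ∎

The next theorem shows that these examples are also close to the truth for finite samples.

5.2. THEOREM. — *Suppose that $\mathcal C$ satisfies $\mathrm G(D)$, for instance because it satisfies $\mathrm V(D)$. Let $P$ be arbitrary.*

1°) *For all $n\ge1$ and $t\ge0$,*
$$\Pr\big(\|\nu_n\|_{\mathcal C}>3\sqrt D+t\big)\le2e^{-2t^2}.$$

2°) *For $n\ge D$, the constant $3$ may be replaced by $\kappa_0+K(D/n)^{1/6}\log(en/D)$.*

*Proof.* — The complements of the sets of $\mathcal C$ have the same growth function. By the bounded differences inequality [19], it suffices to bound $E\sup_C\nu_n(C)$.

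*Case 1°).* — As in [17], we select the sample from a larger one. Take independent points $x_{ij}$ with law $P$ and independent standard gaussian variables $Z_{ij}$, for $i\le n$ and $j\le4$. Let $w(i)$ be the index of the largest of $Z_{i1},\dots,Z_{i4}$. This largest value has mean
$$\mu=6\pi^{-3/2}\arctan\sqrt2=1.029\ldots$$
Given $w$, the mean of $Z_{ij}$ is $\mu$ if $j=w(i)$, and $-\mu/3$ otherwise. Condition on $w$ and on the selected points $x_{iw(i)}$. Jensen's inequality gives
$$\mu\sqrt n\,E\sup_C\nu_n(C)\le E\sup_C\sum_{i,j}Z_{ij}1_C(x_{ij})\le\sqrt{4n}\,\kappa_0\sqrt D .$$
The last step is 3.3, applied to the empirical law of the $4n$ points. Finally, $2\kappa_0/\mu<3$.

*Case 2°).* — Put $\varepsilon=(D/n)^{1/6}$. Since $\mathrm V(2D)$ holds, [13] bounds the $L^2(Q)$ covering numbers at each radius $r\le1$ by $(K/r)^{KD}$, uniformly in $Q$. Choose an $\varepsilon$-net $\mathcal N\subset\mathcal C$ in $L^2(P)$ with $\log|\mathcal N|\le KD\log(e/\varepsilon)$.

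We use the following maximal inequality [7, Corollary 5.1]. Let a countable class $\mathcal F$ have envelope $1$, second moments at most $\varepsilon^2$, and uniform covering numbers at most $(A/r)^v$, where $A\ge e$ and $v\ge1$. Then
$$E\|\nu_n\|_{\mathcal F}\le K\Big(\varepsilon\sqrt{v\log(A/\varepsilon)}+v\log(A/\varepsilon)/\sqrt n\Big).$$
Apply it to the differences between the indicators and their approximants in $\mathcal N$. Replacing $\mathcal C$ by $\mathcal N$ then costs at most $K\sqrt D\,\varepsilon\log(e/\varepsilon)$.

On $\mathcal N$ we use Lindeberg's method with $F(y)=\log\sum_Ce^{y_C}$ and $a=\varepsilon^2$. Fix $y$, and write
$$\pi_C=e^{y_C-F(y)},\qquad\bar v=\sum_C\pi_Cv_C,\qquad\mu_j(v)=\sum_C\pi_C|v_C-\bar v|^j .$$
Then
$$F(y+av)-F(y)-a\bar v=\log\sum_C\pi_Ce^{a(v_C-\bar v)}\ge0 .$$
If $\max|v_C|\le1$, this quantity is at most $a^2\mu_2/2+Ka^3$. For every $v$ it is at least
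$$a^2\mu_2/2-a^3\mu_3/6-a^4\mu_2^2/8,$$
by the inequalities $e^x\ge1+x+x^2/2-|x|^3/6$ and $\log(1+x)\ge x-x^2/2$ for $x\ge0$.

For a centered gaussian vector with variances at most $1$, the means of $\mu_3$ and $\mu_2^2$ are at most $K$. So replacing one vector $(1_C(x_i)-P(C))_C$ by a gaussian vector of the same covariance lowers the mean of $F$ by at most $Ka^3$. After $n$ replacements,
$$E\max_{\mathcal N}\nu_n\le E\max_{\mathcal N}G_P+\frac{\log|\mathcal N|+Kna^3}{a\sqrt n}.$$
Since $na^3=D$ and $a\sqrt n=\sqrt D/\varepsilon$, Corollary 3.4 finishes the proof. ∎

## APPENDIX

### 1. Proof of Lemma 3.1

Write $\mathrm{Ent}$ for differential entropy, and $A$ for the left-hand side of the lemma. Let $Y$ have density $y\mapsto\exp(\lambda\max_{x\in T}\langle x,y\rangle-A)$ with respect to the standard gaussian law. Let $\Theta$ be a measurable choice of maximizer at $Y$, and take $Z$ independent of $\Theta$.

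Set $\delta=\mathrm{Ent}(Y)-\mathrm{Ent}(Z)$. Computing the relative entropy of $Y$ with respect to $Z$ in two ways gives
$$A=\lambda E\langle\Theta,Y\rangle+\delta-\tfrac12\big(E|Y|^2-N\big).\tag{A.1}$$

For $\sigma\ge0$ define
$$M(\sigma)=\sup E\langle\Theta+\sigma Z,\ Y'\rangle,$$
where the supremum is over all couplings of $(\Theta,Z)$ with a copy $Y'$ of $Y$. This function is convex and Lipschitz, and $M(0)\ge E\langle\Theta,Y\rangle$.

Fix $\sigma>0$ at which $M$ is differentiable. Let $f$ be the smooth positive density of $U=\Theta/\sigma+Z$. By Brenier's theorem [4], the supremum is attained at $Y'=\nabla\psi(U)$, where $\psi$ is convex and finite on $\mathbb R^N$. Since $E(Z\mid U)=-\nabla\log f(U)$,
$$M'(\sigma)=E\langle Z,\nabla\psi(U)\rangle=-\int\langle\nabla f,\nabla\psi\rangle\ge E\operatorname{tr}\nabla^2\psi(U).$$
Here $\nabla^2\psi$ is the almost everywhere defined Hessian, whose trace is dominated by the distributional Laplacian. The integration by parts is justified with cutoff functions, because $\nabla\psi$ and $\nabla\log f$ belong to $L^2(f)$.

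McCann's change of variables formula [18] gives
$$E\log\det\nabla^2\psi(U)=\mathrm{Ent}(Y)-\mathrm{Ent}(U).$$
We also have $\mathrm{Ent}(U)=\mathrm{Ent}(Z)+I(\Theta;U)$, and $\operatorname{tr}H\ge N+\log\det H$ for positive definite $H$. Therefore
$$M'(\sigma)\ge N+\delta-I(\Theta;\Theta/\sigma+Z).$$
Integrate over $0<\sigma<1/\lambda$ and put $r=1/\sigma$:
$$\lambda M(0)\le\lambda M(1/\lambda)-N-\delta+\lambda\int_\lambda^\infty I(\Theta;r\Theta+Z)\,\frac{dr}{r^2}.$$
Finally,
$$\lambda M(1/\lambda)=\sup E\langle\lambda\Theta+Z,Y'\rangle\le\tfrac12\big(\lambda^2\rho^2+N+E|Y|^2\big).$$
Substitute the last two inequalities in (A.1). The terms involving $N$, $\delta$ and $E|Y|^2$ cancel, which proves the lemma. ∎

### 2. Proof of Lemma 3.2

Write $\Theta_i=\sqrt{p_i}(\beta_i-\frac12)$ with $\beta\in\{0,1\}^N$, and put $u=r^2/\ell$. Fix an integer $k\ge u$. By sufficiency, $r\Theta+Z$ carries the same information about $\beta$ as the observations
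$$r\sqrt{p_i/k}\;\beta_i+Z_{ij},\qquad i\le N,\ j\le k,$$
with independent standard gaussian noises.

Replace these observations one at a time. The observation with index $(i,j)$ is replaced by one which reveals $\beta_i$ with probability $up_i/k$, independently of everything else, and otherwise reveals nothing.

No replacement decreases the total information. To see this, condition on all the other observations, and let $m$ be the conditional mean of $\beta_i$. Let $\mathrm h$ be the binary entropy. By the capacity bound for the gaussian channel, the old observation contributes at most
$$\frac{r^2p_i}{2k}\,m(1-m)=\frac{up_i}k\,4m(1-m)\log2 .$$
The new one contributes exactly $(up_i/k)\,\mathrm h(m)$. With $y=2m-1$,
$$\log2-\mathrm h(m)=\sum_{j\ge1}\frac{y^{2j}}{2j(2j-1)}\le y^2\log2,$$
so $\mathrm h(m)\ge4m(1-m)\log2$. The chain rule for information proves the assertion.

After all the replacements we observe $\beta$ on a random set of indices which is independent of $\beta$. The information is at most the expected logarithm of the number of traces on that set. Each index $i$ belongs to the set independently, with probability $1-(1-up_i/k)^k$.

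As $k\to\infty$, the law of this set converges to that of the set of atoms hit by a sample from $P$ whose size $n'$ is Poisson with mean $u$. Consequently
$$I(\Theta;r\Theta+Z)\le E\log\Delta_{\mathcal C}(x_1,\dots,x_{n'})\le E\,h(n')\le h(u).\qquad∎$$
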